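\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tL}{\tilde\Lambda}

\title{\bf Generic Recovery of Transition Probabilities from the Optimal Controller for Single-input Markov Jump Linear Systems with Input Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies an inverse problem of finite horizon quadratic control for Markov jump linear systems with input delay $d$. The plant and the optimal feedback gains are known. The transition matrix is unknown, and so are the weights, which may change with mode and time. The plant has one input and $L$ time-invariant modes, with invertible $A_i$ and distinct nonzero vectors $A_i^{-1}B_i$. For a horizon $N\ge d+(L-1)^2$ and almost every choice of transition matrix and weight sequence, there are three regimes. If $d=1$, every nearby transition matrix gives the same gains under suitable weights. If $d=2$, the gains determine the odds ratios of the chain but not its stationary distribution, except that a second set of odds ratios can occur when $L\ge3$ and the points $A_i^{-1}B_i$ are collinear. If $d\ge3$, the gains determine the transition matrix, and they determine the cost functional up to a positive factor and a term independent of the control. The main tool is a determinant identity for the gains in which no weight appears.
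\end{abstract}

\section{Introduction}

Quadratic control of Markov jump linear systems (MJLSs) without delay is solved by coupled Riccati equations \cite{CFM}. With input delay and independent multiplicative noise, the optimal controller acts on a prediction of the state \cite{ZLXF}. Han, Li and Zhang \cite{HLZ} treated input delay together with Markov jumps, and later passed to the infinite horizon \cite{HLZ2}. Their controller has one gain for the state and a separate gain for each input still in transit. These gains depend both on the weights and on the transition probabilities. We ask whether the two can be separated again: does the optimal controller reveal the Markov chain for which it was designed, if the weights are unknown?

Inverse optimal control goes back to Kalman \cite{Kal}, who characterized the optimal feedback laws of a single-input plant. In \cite{ZUH}, a constant state weight is identified from a finite horizon discrete-time regulator. In \cite{DLLX}, weights reproducing a given gain are constructed for systems with Poisson jumps. The object sought in these works is the cost. The recovery of a decision maker's model has been studied in other fields. Ross \cite{Ross} separates transition probabilities from preferences by using state prices, and \cite{AHX} identifies subjective transition laws in dynamic discrete choice models under structural restrictions. Closest in spirit is \cite{GCY}, where the internal model of a controller with delayed feedback is estimated from demonstrations. We know of no identifiability result for the transition matrix of an MJLS from its optimal gains.

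The difficulty is that the weights in \cite{HLZ} may vary with time, so that each new gain comes with new unknowns. We show that for single-input plants satisfying Assumption 1 below, generic data and $N\ge d+(L-1)^2$, the outcome is decided by the delay. One step of delay hides the chain. Two steps reveal its odds ratios, up to a twofold ambiguity for collinear plants, and hide its stationary distribution. Three or more steps reveal the chain and the cost. These delay thresholds do not depend on the state dimension or on the number of modes.

The starting point is Proposition 1 of \cite{HLZ}. Eliminating the auxiliary variable from it puts the first two gains on a determinantal hypersurface that does not depend on the weights. To read the chain from this hypersurface we use three known ideas. A generic matrix is determined by its principal minors up to diagonal similarity and transposition \cite{HL,Loe}; the same twofold ambiguity occurs in multi-view geometry \cite{HS}. The number of observations is bounded by a dimension count as in \cite{Son}. A final diagonal similarity is removed by the Perron--Frobenius argument of \cite{Ross}. The versions needed here are proved below.

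Section 2 formulates the inverse problem. Section 3 contains the preparations and the main results. Section 4 gives two examples, one of which uses the gains printed in \cite{HLZ}, and Section 5 concludes. The proofs are in the appendices.

Notations: A prime denotes the transpose and $\one$ is the vector of ones. A symbol without its mode index, such as $A=(A_1,\dots,A_L)$, denotes the whole family, and families are multiplied mode by mode. For a matrix $\Lambda=(\lambda_{ij})$ we put $\Lambda[Z]_i=\sum_j\lambda_{ij}Z_j$. A family of scalars is identified with a column vector, and a family of row vectors with the matrix having these rows. For a family $p$ of row vectors of length $n$ we put $\cA[p]=\Lambda[pA]$. We write $\tL\sim\Lambda$ if $\tL=D_1\Lambda D_2$ for real invertible diagonal $D_1,D_2$, and $\Lambda^\sharp=(\Lambda')^{-1}$. For matrices without zero entries, $\tL\sim\Lambda$ says exactly that all the \emph{odds ratios} $\lambda_{ij}\lambda_{lr}/(\lambda_{ir}\lambda_{lj})$ agree.

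\section{Problem Statement}

Consider the system and the cost
\begin{align}
x(k+1)&=A_{\theta(k)}x(k)+B_{\theta(k)}u(k-d),\label{sys}\\
J_N&=\mathrm{E}\Big[\sum_{k=0}^{N+1}x(k)'Q_{\theta(k)}(k)x(k)+\sum_{k=d}^{N}R_{\theta(k)}(k)u(k-d)^2\Big].\label{cost}
\end{align}
Here $x(k)\in\mathbb{R}^n$, $u(k)\in\mathbb{R}$ and $N>d\ge1$. The Markov chain $\theta(k)$ has states $1,\dots,L$, $L\ge2$, and transition matrix $\Lambda$. The values $x(0),u(-d),\dots,u(-1)$ are given, and $u(k)$ is a function of $\theta(0),\dots,\theta(k)$. The matrices $Q_i(k)$ are symmetric, $Q_i(N+1)$ is the terminal weight, and we set $R_i(k)=0$ for $k<d$.

We recall the optimal controller in dynamic programming form. Let $x$ stand for $x(k+1)$ and $v_a$ for $u(k-d+a)$. Start from $V_i(N)=x'\Lambda[Q(N+1)]_ix$, and for $k=N-1,\dots,0$ complete the square in $v_d$:
\begin{align}
&\sum_j\lambda_{ij}\big\{x'Q_j(k+1)x+R_j(k+1)v_1^2+V_j(k+1;A_jx+B_jv_1,v_2,\dots,v_d)\big\}\nonumber\\
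&\quad=V_i(k;x,v_1,\dots,v_{d-1})+W_i(k)\Big(v_d+K_i^0(k)x+\sum_{a=1}^{d-1}K_i^a(k)v_a\Big)^2.\label{bell}
\end{align}
For $k>N-d$ the left side does not contain $v_d$, and we set $W(k)=0$ and $K^a(k)=0$, $0\le a<d$. We also put $K^d=1$ and $T^a=WK^a$, $0\le a\le d$.

A \emph{design} is a transition matrix together with weights such that $W_i(k)>0$ for all $i$ and $0\le k\le N-d$. For a design, taking expectations in (\ref{bell}) and summing gives
\begin{equation}
J_N=J_N^*+\mathrm{E}\sum_{k=0}^{N-d}W_{\theta(k)}(k)\Big(u(k)+K^0_{\theta(k)}(k)x(k+1)+\sum_{a=1}^{d-1}K^a_{\theta(k)}(k)u(k-d+a)\Big)^2,\label{square}
\end{equation}
where $J_N^*$ does not depend on the control. The unique optimal controller makes every square vanish. It is the controller of \cite[Theorem 1]{HLZ}, with gains $K^a=W^{-1}T^a$.

A design is \emph{positive} if all the weights in (\ref{cost}) are positive definite. Such weights form a design with any transition matrix, because then $W(k)\ge\Lambda^d[R(k+d)]$. Two designs are \emph{equivalent} if all their gains $K_i^a(k)$ coincide. The quantities of the second design carry a tilde.

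\textbf{Problem 1}: Given $A$, $B$, $d$ and $N$, determine what equivalent designs must have in common.

\begin{assumption}
The matrices $A_i$ are invertible, and the vectors $G_i=A_i^{-1}B_i$ are nonzero and pairwise distinct.
\end{assumption}

This assumption is in force from now on. The plant is called \emph{collinear} if $G_1,\dots,G_L$ lie on one affine line, which is always so when $n=1$ or $L=2$.

\begin{remark}
The designs form an open subset of the product of the set of transition matrices with the space of weight sequences. ``Almost every design'' refers to Lebesgue measure on this set, and so covers almost every positive design. No genericity is required of a competing design. Its transition matrix may be singular or reducible, and its weights may be indefinite.
\end{remark}

\section{Inverse Optimal Control for MJLS with input delay}

We first find the relations among the gains that hold for all weights. We then determine how much these relations say about $\Lambda$.

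\subsection{Preparations}

The first lemma is a rearrangement of the Riccati equation of \cite{HLZ}. For $d\ge2$, its case $a=1$ is contained in Proposition 1 there.

\begin{lemma}
For every design there are families of symmetric matrices $X(k)$ and of row vectors $\delta^0(k)=B'X(k),\delta^1(k),\dots,\delta^{d-1}(k)$ such that $X(N)=\Lambda[Q(N+1)]$,
\begin{equation}
X(k)=\Lambda[Q(k+1)+A'X(k+1)A]-K^0(k)'T^0(k),\qquad k<N,\label{X}
\end{equation}
and, for $0\le k\le N-d$ and $1\le a\le d$,
\begin{align}
\sum_{s=0}^{a-1}\cA^s[(K^{d-s}T^0)(k+s)]&=\cA^a[\delta^{d-a}(k+a)],\label{tel1}\\
\sum_{s=0}^{a-1}\Lambda^s[(K^{d-s}T^{a-s})(k+s)]&=\Lambda^a[\delta^{d-a}(k+a)B+1_{\{a=d\}}R(k+d)].\label{tel2}
\end{align}
\end{lemma}

\emph{Proof}. See Appendix A.

If $\Lambda$ is invertible, then so is $\cA$, and $\delta^{d-a}$ can be eliminated. For $0\le k\le N-d$ and $1\le a\le d-1$ this gives
\begin{equation}
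\sum_{s=0}^{a-1}\Big\{\Lambda^{s-a}[(K^{d-s}T^{a-s})(k+s)]-\cA^{s-a}[(K^{d-s}T^0)(k+s)]B\Big\}=0.\label{E}
\end{equation}
The next lemma shows that the quantities $\xi(k)=(W(k),T^0(k))$, $0\le k\le N-d$, can be used as free parameters in place of the weights.

\begin{lemma}
Consider the designs with invertible $\Lambda$.

(a) The map from a design to $(\Lambda,\xi)$ is onto the set of pairs in which $\Lambda$ is an invertible transition matrix and all $W_i(k)>0$. It is open, and the preimage of a null set is null.

(b) For $1\le a\le d-1$, the difference $T^a(k)-\Lambda^a[\cA^{-a}[T^0(k)]B]$ is a rational function of $\Lambda$ and of $\xi(s)$, $s>k$.
\end{lemma}

\emph{Proof}. See Appendix A.

The cases $a=1,2$ of (\ref{E}) have a geometric form. Let $g_i=(-G_i',1)'$, which spans the kernel of $[A_i\ B_i]$. For $L\times(n+1)$ matrices $Y$ with rows $Y_j$, put
\[
\cS=\{Y:\ Y_jg_j=0,\ j=1,\dots,L\}=\{[\,pA\ \ pB\,]:\ p\ \mbox{arbitrary}\}.
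\]
This space has dimension $Ln$ and is invariant under row scalings. If $\Lambda$ is invertible, the first $n$ columns of an element of $\Lambda\cS$ are arbitrary and determine the last column. In that case write $\Lambda^{-1}=(m_{ij})$ and define
\[
F_\Lambda(Y)=(m_{ij}\,Y_jg_i)_{i,j=1}^L,\qquad f_\Lambda(Y)=\det F_\Lambda(Y).
\]
Then
\begin{equation}
\diag(w)Y\in\Lambda\cS\iff F_\Lambda(Y)w=0,\qquad\quad F_{D_1\Lambda D_2}=D_2^{-1}F_\Lambda D_1^{-1}.\label{F}
\end{equation}

For $d\ge2$ and any $\Lambda$, invertible or not, (\ref{tel1}) and (\ref{tel2}) with $a=1$ give
\begin{equation}
Y(k):=[\,T^0(k)\ \ T^1(k)\,]\in\Lambda\cS.\label{E1}
\end{equation}
For $d\ge3$ and invertible $\Lambda$, equation (\ref{E}) with $a=2$ reads
\begin{equation}
\Lambda^{-2}T^2(k)-\cA^{-2}[T^0(k)]B+F_\Lambda(Y(k+1))K^{d-1}(k+1)=0.\label{E2}
\end{equation}
At $k=N-d$ the last term is zero, and (\ref{E2}) becomes
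\begin{equation}
Z:=[\,\cA^{-1}[T^0(N-d)]\ \ \Lambda^{-1}T^2(N-d)\,]\in\Lambda\cS.\label{Z}
\end{equation}

\subsection{Solution to the inverse problem}

We begin with the gains that are optimal for a known chain.

\begin{theorem}
Let $\Lambda$ be an invertible transition matrix. Prescribed gains belong to a design with transition matrix $\Lambda$, possibly with indefinite weights, if and only if the equations (\ref{E}) with $T^a=WK^a$, which are linear in $W$, have a solution with $W_i(k)>0$ for all $i$ and $0\le k\le N-d$. In particular, for $d\ge2$ the gains of every such design satisfy
\begin{equation}
\det\big(m_{ij}h_{ij}(k)\big)_{i,j=1}^L=0,\qquad h_{ij}(k)=K_j^1(k)-K_j^0(k)A_i^{-1}B_i.\label{det}
\end{equation}
\end{theorem}

\emph{Proof}. See Appendix B.

\begin{remark}
For two modes, (\ref{det}) is an explicit formula for the odds ratio:
\begin{equation}
\frac{\lambda_{11}\lambda_{22}}{\lambda_{12}\lambda_{21}}=\frac{h_{12}(k)h_{21}(k)}{h_{11}(k)h_{22}(k)}.\label{odds}
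\end{equation}
It holds for all weights, constant or not, whenever the denominators are nonzero.
\end{remark}

The next result describes what a short delay hides.

\begin{theorem}
Take a design whose transition matrix $\Lambda$ is invertible and has positive entries.

(i) If $d=1$, every invertible transition matrix $\tL$ occurs in an equivalent design.

(ii) If $d=2$, every transition matrix $\tL\sim\Lambda$ occurs in an equivalent design.

In both cases, if the given design is positive and $\tL$ is close enough to $\Lambda$, the equivalent design can be chosen positive.
\end{theorem}

\emph{Proof}. See Appendix B.

\begin{remark}
By Sinkhorn's theorem \cite{Sin}, a positive matrix has exactly one positive diagonal rescaling with prescribed positive row and column sums of equal total. Taking both sums equal to a probability vector $\pi$ shows that exactly one transition matrix $\tL\sim\Lambda$ has stationary distribution $\pi$. Thus the freedom in (ii) is precisely the choice of the stationary distribution.
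\end{remark}

For the converse we need to know how far (\ref{E1}) determines $\Lambda$. For any $L\times L$ matrix $\Lambda$, let $\cH_\Lambda$ be the Zariski closure in $\mathbb{C}^{L\times(n+1)}$ of
\[
\{DY:\ Y\in\Lambda\cS,\ D\ \mbox{invertible and diagonal}\}.
\]
For invertible $\Lambda$, call $Y\in\Lambda\cS$ \emph{good} if $\nabla f_\Lambda(Y)\ne0$ and the left null vector $y$ of $F_\Lambda(Y)$ is such that $y'\Lambda^{-2}$ has no zero entry. The first condition implies that $F_\Lambda(Y)$ has rank $L-1$. So $y$ is unique up to a factor, and the right kernel is spanned by $\one$.

\begin{proposition}
If the plant is collinear, $f_{\Lambda^\sharp}$ is a nonzero multiple of $f_\Lambda$ for every invertible $\Lambda$. For any plant and almost every transition matrix $\Lambda$, the following hold.

(a) Almost every real $Y\in\Lambda\cS$ is good.

(b) If a real matrix $\tL$ satisfies $\cH_\Lambda\subseteq\cH_{\tL}$, then $\tL\sim\Lambda$, or else the plant is collinear and $\tL\sim\Lambda^\sharp$.

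(c) $\Lambda^\sharp\sim\Lambda$ if and only if $L=2$.
\end{proposition}

\emph{Proof}. See Appendix C.

\begin{theorem}
(i) Let $d\ge2$ and $N\ge d+(L-1)^2$. For almost every design, each equivalent design satisfies $\tL\sim\Lambda$, or else $L\ge3$, the plant is collinear and $\tL\sim\Lambda^\sharp$.

(ii) Let $d=2$ and $N\le(L-1)^2$. Then almost every positive design is equivalent to positive designs with $\tL\not\sim\Lambda$ and $\tL$ arbitrarily close to $\Lambda$.

(iii) Let $d=2$ and $L\ge3$, and let the plant be collinear. For every $N$ there is a nonempty open set of positive designs, each of which is equivalent to a positive design with $\tL\sim\Lambda^\sharp\not\sim\Lambda$.
\end{theorem}

\emph{Proof}. See Appendix D.

For $d=2$, therefore, the horizon in (i) is optimal to within one step, and the second alternative cannot be dropped. One more step of delay removes all the ambiguity in $\Lambda$.

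\begin{theorem}
Let $d\ge3$ and $N\ge d+(L-1)^2$. For almost every design, each equivalent design satisfies
\[
\tL=\Lambda,\qquad \tilde J_N-\tilde J_N^*=c\,(J_N-J_N^*)
\]
for one constant $c>0$, all initial data and all admissible controls. Moreover $\tilde R(k)=cR(k)$ for $d\le k\le N$. If $n=1$, then also $\tilde Q(k)=cQ(k)$ for $d<k\le N+1$.
\end{theorem}

\emph{Proof}. See Appendix E.

\begin{remark}
No more can be said about the cost functional, since a positive factor and a term independent of the control do not affect the optimal controller. Note also that time-invariant weights form a null set. They are allowed in the competing design, but Theorems 3(i) and 4 make no claim when the true weights are time-invariant. Theorems 1 and 2 and formula (\ref{odds}) do apply in that case.
\end{remark}

\section{Numerical Examples}

The first example is that of \cite[Section 4]{HLZ}, where $d=2$ and
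\[
A_1=\begin{bmatrix}2&1.1\\-1.7&-0.8\end{bmatrix},\quad
A_2=\begin{bmatrix}0.8&0\\0&0.6\end{bmatrix},\quad
B_1=\begin{bmatrix}1\\1\end{bmatrix},\quad
B_2=\begin{bmatrix}2\\1\end{bmatrix}.
\]
Here $G_1=(-190/27,\ 370/27)'$ and $G_2=(5/2,\ 5/3)'$. We evaluate the right side of (\ref{odds}) on the five rows with nonzero gains in the table printed there. The results are in Table 1. Up to the rounding of the printed data, every row returns the odds ratio $(0.9\cdot0.7)/(0.1\cdot0.3)=21$ of the chain used in \cite{HLZ}. No weight enters the computation.

\begin{table}[h]
\centering
\caption{Odds ratio computed from the gains in \cite{HLZ}}\vspace{2mm}
\begin{tabular}{c|ccccc}
\hline
$k$&0&1&2&3&4\\
\hline
$h_{12}h_{21}/(h_{11}h_{22})$&21.001&21.000&21.001&20.997&21.000\\
\hline
\end{tabular}
\end{table}

In the second example $n=1$, $d=3$, $A=(1,1)$ and $B=(1,2)$. With the same chain, $Q(N+1)=(1,1)$ and $R(N)=(1,2)$, the gains $[K_i^0\ K_i^1\ K_i^2]$ at time $N-3$ are
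\[
\tfrac1{696}[\,299\ \ 337\ \ 367\,]\quad(i=1),\qquad
\tfrac1{912}[\,353\ \ 619\ \ 574\,]\quad(i=2).
\]
We recover the chain from these numbers by the method of Appendix E. Row factors play no role, so the denominators are dropped. Formula (\ref{odds}) gives $(266\cdot261)/(38\cdot87)=21$. Hence $\Lambda=D_1\Lambda_*D_2$ with $\Lambda_*=\left[\begin{smallmatrix}21&1\\1&1\end{smallmatrix}\right]$. The kernel of $F_{\Lambda_*}([K^0\ K^1])$ is spanned by $(7,1)'$, so $D_2Z$ is proportional to
\[
20\,\Lambda_*^{-1}\diag(7,1)\begin{bmatrix}299&367\\353&574\end{bmatrix}=\begin{bmatrix}1740&1995\\5320&9485\end{bmatrix}.
\]
At this matrix the kernel of $F_{\Lambda_*}$ is spanned by $(49,3)'$. By (\ref{Z}), $D_1D_2$ is then proportional to $\diag(3,49)$. So $\Lambda$ is diagonally similar to a multiple of $\diag(3,49)\Lambda_*=\left[\begin{smallmatrix}63&3\\49&49\end{smallmatrix}\right]$, whose Perron root is $70$. Therefore $\lambda_{11}=63/70=0.9$ and $\lambda_{22}=49/70=0.7$.

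\section{Conclusion}

We have determined what the optimal gains of a delayed MJLS reveal about its transition matrix, for single-input plants satisfying Assumption 1, generic chains and time-varying weights, and $N\ge d+(L-1)^2$. The chain is hidden when $d=1$. Its odds ratios are revealed when $d=2$, up to one alternative for collinear plants. The chain and the cost are revealed when $d\ge3$. Plants with several inputs, and time-invariant true weights with more than two modes, remain to be studied.

\appendix

\section{Proofs of Lemmas 1 and 2}

\emph{Proof of Lemma 1}. Write
\[
V(k)=x'X(k)x+2\sum_{b=1}^{d-1}v_b\,\delta^b(k)x+\sum_{a,b=1}^{d-1}\sigma^{a,b}(k)v_av_b,\qquad\sigma^{a,b}=\sigma^{b,a}.
\]
Extend the notation by $\delta^0=B'X$, $\sigma^{0,0}=R+\delta^0B$, $\sigma^{0,b}=\delta^bB$ for $1\le b<d$, and $\delta^d=0$, $\sigma^{a,d}=0$. The terms of (\ref{bell}) that are quadratic in $x$ give (\ref{X}). For $1\le a\le b\le d$, the terms in $v_bx$ and $v_av_b$ give
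\[
(K^bT^0)(k)=\cA[\delta^{b-1}(k+1)]-\delta^b(k),\qquad
(K^bT^a)(k)=\Lambda[\sigma^{a-1,b-1}(k+1)]-\sigma^{a,b}(k).
\]
Replace $(k,a,b)$ by $(k+s,a-s,d-s)$, apply $\cA^s$ to the first equation and $\Lambda^s$ to the second, and sum over $0\le s<a$. The right sides telescope to those of (\ref{tel1}) and (\ref{tel2}). $\square$

\medskip
\emph{Proof of Lemma 2}. In (\ref{E}) the term $s=0$ is $\Lambda^{-a}[T^a(k)]-\cA^{-a}[T^0(k)]B$, and the other terms belong to later times. Backward induction gives (b).

For (a), put $\omega(k)=(Q(k+d+1),R(k+d))$, $0\le k\le N-d$. Use (\ref{X}), and (\ref{tel1})--(\ref{tel2}) with $a=d$. By backward induction,
\begin{align*}
X(k+d)&=\Lambda[Q(k+d+1)]+\cdots,\\
T^0(k)&=\cA^d[B'X(k+d)]+\cdots,\\
W(k)&=\Lambda^d[R(k+d)+B'X(k+d)B]+\cdots,
\end{align*}
where the dots depend only on $\Lambda$ and on $\omega(s)$, $s>k$. Since $B_i\ne0$, the map $X_i\mapsto B_i'X_i$ takes the symmetric matrices onto all row vectors. Hence $\xi(k)$ is an affine function of $\omega(k)$ with surjective linear part. Choosing $\omega(N-d),\dots,\omega(0)$ in turn realizes any $\xi$ with positive $W$.

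The Jacobian of the map to $(\Lambda,\xi)$ is block triangular with surjective diagonal blocks. The map is thus a submersion that leaves $\Lambda$ unchanged. So it is open, and preimages of null sets are null. $\square$

\section{Proofs of Theorems 1 and 2}

\emph{Proof of Theorem 1}. Necessity was shown in deriving (\ref{E}). Conversely, let $W$ be a positive solution. By Lemma 2(a), some design with transition matrix $\Lambda$ has $\xi=(W,WK^0)$. Its coefficients $T^a$ satisfy (\ref{E}), and so do the prescribed $WK^a$. These equations determine $T^a(k)$ from $T^0(k)$ and the data at later times. By backward induction the design has the prescribed gains. Finally, (\ref{F}) and (\ref{E1}) show that $W(k)$ is a null vector of $F_\Lambda([K^0(k)\ K^1(k)])$, which gives (\ref{det}). $\square$

\medskip
\emph{Proof of Theorem 2}. For $d=1$ the only gain is $K^0=W^{-1}T^0$, so a design realizing $(\tL,\xi)$ is equivalent to the given one.

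For $d=2$ write $\tL=D_1\Lambda D_2$ with $D_1=\diag(\tilde\lambda_{i1}/\lambda_{i1})$, and take a design realizing $\tL$ and $\tilde\xi(k)=(D_1W(k),D_1T^0(k))$. Both $\tilde Y(k)$ and $D_1Y(k)$ lie in $\tL\cS=D_1\Lambda\cS$, and they have the same first $n$ columns. So they are equal, and the gains agree.

In both cases $(\tL,\tilde\xi)\to(\Lambda,\xi)$ as $\tL\to\Lambda$. The positive designs form an open set, so the last assertion follows from the openness in Lemma 2(a). $\square$

\section{Proof of Proposition 1}

\emph{Proof}. Choose a real row vector $\psi$ such that the numbers $\gamma_i=\psi G_i$ are distinct. Put $\Gamma=\diag(\gamma)$ and $C=(c_{ij})=\Lambda\Gamma\Lambda^{-1}$. At the matrices with rows $Y_j=[\psi\ z_j]$ we have $Y_jg_i=z_j-\gamma_i$, and hence
\begin{equation}
f_\Lambda(Y)=\det\Lambda^{-1}\,\det(\diag(z)-C).\label{slice}
\end{equation}
Replacing $\Lambda$ by $\Lambda^\sharp$ replaces $C$ by $C'$.

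If the plant is collinear, $g_i$ is an affine function of $\gamma_i$. For every $Y$ we can then write $Y_jg_i=\beta_j-\gamma_i\alpha_j$, and
\[
f_\Lambda(Y)=\det\Lambda^{-1}\,\det(\diag(\beta)-C\diag(\alpha)).
\]
The last determinant depends on $C$ only through its principal minors, which are those of $C'$. This proves the first assertion.

\medskip
\emph{Step 1: the generic conditions.} For distinct $i,j,l$ put $\pi_{ijl}=c_{ij}c_{jl}c_{li}$ and $\rho_{ijl}=\pi_{ilj}/\pi_{ijl}$. The \emph{faces} of four distinct indices $i,j,l,r$ are the triples $(i,j,l)$, $(i,l,r)$, $(i,r,j)$, $(j,r,l)$. Together they traverse each edge once in each direction. We require that $\Lambda$ be invertible with positive entries, and that:
\begin{itemize}
\item[(G1)] $c_{ij}\ne0$ for $i\ne j$, and all $\rho_{ijl}\ne1$;
\item[(G2)] the product of $\rho$ over a nonempty proper subset of the faces of four indices is never $1$;
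\item[(G3)] if the plant is not collinear, $f_\Lambda$ and $f_{\Lambda^\sharp}$ are not proportional.
\end{itemize}
Near $\Lambda=I$ we have $c_{ij}=(\gamma_j-\gamma_i)\lambda_{ij}+O(\|\Lambda-I\|^2)$ for $i\ne j$. So the off-diagonal entries of $C$ are algebraically independent rational functions on the matrices with unit row sums. Each product in (G2) is a nonconstant Laurent monomial in these entries, since some edge lies in exactly one of the chosen faces. Thus (G1) and (G2) hold almost everywhere.

Condition (G3) is Zariski open and invariant under row scalings, so it is enough to find one invertible matrix satisfying it. Relabel the modes so that $g_1,g_2,g_3$ are independent. The nine quantities $Y_jg_i$, $i,j\le3$, are then independent variables. Take $\Lambda=(I_3+\Sigma)\oplus I_{L-3}$, where $\Sigma$ is a cyclic permutation matrix of order three. Its first block has inverse $(I_3-\Sigma+\Sigma^2)/2$. Apart from the common factor $\prod_{j>3}Y_jg_j$, the polynomial $f_\Lambda$ has six monomials in the nine variables, and $f_{\Lambda^\sharp}$ has two. So (G3) also holds almost everywhere.

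Fix $\Lambda$ satisfying these conditions and write $f=f_\Lambda$. In Steps 2 and 3 we work over $\mathbb{C}$.

\medskip
\emph{Step 2: the hypersurface, and proof of (a).} The polynomial $f$ is linear in each row of $Y$. A nontrivial factorization would therefore split the rows into two groups. Take $i$ and $j$ in different groups. In $\det(\diag(z)-C)$, the coefficient of $\prod_{l\ne i,j}z_l$ would then be the product of the coefficients of $\prod_{l\ne i}z_l$ and $\prod_{l\ne j}z_l$. This means $c_{ii}c_{jj}-c_{ij}c_{ji}=c_{ii}c_{jj}$, contrary to (G1). So $f$ is irreducible.

Each $\partial f/\partial Y_j$ is a nonzero vector of polynomials of lower degree than $f$. Hence all these vectors are nonzero on a dense Zariski open subset $\mathcal U$ of $\{f=0\}$. At $Y\in\mathcal U$ the matrix $F_\Lambda(Y)$ has rank $L-1$, and its adjugate is $wy'$ for right and left null vectors $w,y$. Jacobi's formula gives
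\[
\partial f/\partial Y_j=w_j\,\eta_j(y),\qquad \eta_j(y)=\sum_iy_im_{ij}g_i.
\]
Thus all $w_j$ and all $\eta_j(y)$ are nonzero. By (\ref{F}), $\mathcal U\subseteq\cH_\Lambda\subseteq\{f=0\}$. Therefore $\cH_\Lambda=\{f=0\}$, and its dimension is $Ln+L-1$.

The equation $y'F_\Lambda(Y)=0$ says that $Y_j\eta_j(y)=0$ for all $j$. For fixed $y$ with all $\eta_j(y)\ne0$, it defines a space of dimension $Ln$. The lines $\mathbb{C}y$ for which $y'\Lambda^{-2}$ has a zero entry form a set of dimension $L-2$. So the corresponding points of $\mathcal U$ form a set of dimension at most $Ln+L-2$. The closure of this set, together with $\cH_\Lambda\setminus\mathcal U$, is a proper closed subset of $\cH_\Lambda$ that is invariant under invertible row scalings. By the definition of $\cH_\Lambda$, it cannot contain $\Lambda\cS$. It therefore meets $\Lambda\cS$ in a proper algebraic subset, which proves (a).

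\medskip
\emph{Step 3: a competing matrix is invertible.} Suppose $\cH_\Lambda\subseteq\cH_{\tL}$. The variety $\cH_{\tL}$ is the closure of the image of
\[
(\mathbb{C}\setminus\{0\})^L\times\tL\cS\ni(w,\hat Y)\mapsto\diag(w)^{-1}\hat Y.
\]
This map is unchanged when $w$ and $\hat Y$ are multiplied by a common factor. So $\cH_{\tL}$ is irreducible of dimension at most $\dim(\tL\cS)+L-1\le Ln+L-1$. It follows that $\cH_{\tL}=\cH_\Lambda$, that $\dim(\tL\cS)=Ln$, and that the generic fibre of the map has dimension one.

Choose $L$ independent linear equations for $\tL\cS$. Applied to $\diag(w)Y$, they take the form $\tilde F(Y)w=0$, where column $j$ of $\tilde F(Y)$ is linear in $Y_j$. By the statement on fibres, there is a $Y$ at which the kernel of $\tilde F(Y)$ is a line spanned by a vector without zero entries. If $\det\tilde F$ vanished identically, the same would hold at all nearby $Y$, and $\cH_{\tL}$ would have interior points. Hence $\det\tilde F$ is a nonzero polynomial of degree $L$ that vanishes on $\{f=0\}$. It is therefore a nonzero multiple of $f$.

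Suppose $q'\tL=0$ for some $q\ne0$. Then one of the $L$ equations can be chosen to say that the first entry of $q'Y$ is zero. At the matrix $Y$ whose rows all equal $[0\ \cdots\ 0\ 1]$, the corresponding row of $\tilde F(Y)$ vanishes. But $f(Y)=\det\Lambda^{-1}\ne0$ there. This contradiction shows that $\tL$ is invertible. We may now take $\tilde F=F_{\tL}$, so $f_{\tL}$ is a nonzero multiple of $f$.

\medskip
\emph{Step 4: proof of (b) and (c).} By (\ref{slice}), $\tilde C=\tL\Gamma\tL^{-1}$ and $C$ have the same principal minors. The minors of orders one and two give $\tilde c_{ij}\tilde c_{ji}=c_{ij}c_{ji}$. So the ratios $e_{ij}=\tilde c_{ij}/c_{ij}$, $i\ne j$, satisfy $e_{ij}e_{ji}=1$. With the minors of order three, we find that $\tilde\pi_{ijl},\tilde\pi_{ilj}$ have the same sum and product as $\pi_{ijl},\pi_{ilj}$. Hence
\[
e_{ij}e_{jl}e_{li}\in\{1,\rho_{ijl}\}.
\]
Call the triple \emph{straight} in the first case and \emph{reversed} in the second. This does not depend on the order of its indices.

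The product of the left side over the four faces of four indices is $1$. By (G2), these four faces have the same type. Any two triples are linked by exchanging one index at a time, so all triples have the same type. If all are straight, or if $L=2$, put $e_{11}=1$. Then $e_{ij}=e_{i1}/e_{j1}$, so $\tilde C=DCD^{-1}$ for a real diagonal $D$. If all are reversed, the same argument with $C'$ gives $\tilde C=DC'D^{-1}$.

In the first case $(D\Lambda)^{-1}\tL$ commutes with $\Gamma$ and is therefore diagonal, so $\tL\sim\Lambda$. In the second case $\tL\sim\Lambda^\sharp$ in the same way. Then $f_{\Lambda^\sharp}$ is proportional to $f$ by (\ref{F}), and (G3) forces the plant to be collinear. This proves (b).

For $L=2$ the matrices $\Lambda$ and $\Lambda^\sharp$ have the same odds ratio. For $L\ge3$, the relation $\Lambda^\sharp\sim\Lambda$ would make $C'$ diagonally similar to $C$, and so give $\rho_{123}=1$. This proves (c). $\square$

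\section{Proof of Theorem 3}

We use the following standard facts \cite{BCR}. A projection of a semialgebraic set is semialgebraic and has no larger dimension. If all its fibres have dimension at most $e$, the dimension of the set exceeds that of the projection by at most $e$. A semialgebraic subset of a Euclidean space has positive codimension if and only if it has empty interior, and it is then null. All the exceptional sets below are semialgebraic. By Lemma 2 and Fubini's theorem, a statement about almost every design may be proved for a fixed $\Lambda$ as in Proposition 1 and almost every $\xi$.

\medskip
\emph{Proof of (i)}. View the nonzero entries of a real $L\times L$ matrix as the edges of a bipartite graph. Row and column scalings can make the entries on a spanning forest equal to $1$. The number of remaining edges is the cycle rank of the graph, which is at most the cycle rank $(L-1)^2$ of the complete bipartite graph. So there is a semialgebraic set of dimension at most $(L-1)^2$ that meets every class of $\sim$. Remove from it the class of $\Lambda$ and, for a collinear plant, the class of $\Lambda^\sharp$. Call the remaining set $\mathcal Z$.

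For $\tL\in\mathcal Z$, let $\mathcal Y(\tL)$ be the set of real $Y\in\Lambda\cS$ such that $DY\in\tL\cS$ for some real invertible diagonal $D$. It depends only on the class of $\tL$. Its dimension is at most $Ln-1$. Otherwise it would be Zariski dense in $\Lambda\cS$, which would give $\cH_\Lambda\subseteq\cH_{\tL}$, contrary to Proposition 1(b).

Suppose an equivalent design has its transition matrix in the class of some $\tL\in\mathcal Z$. The matrix $\tilde Y(k)$ is a positive row scaling of $Y(k)$. By (\ref{E1}), all the $\tau=N-d+1$ matrices $Y(k)$ then lie in $\mathcal Y(\tL)$. The tuples with this property for some $\tL\in\mathcal Z$ form a set of dimension at most
\[
(L-1)^2+\tau(Ln-1)<\tau Ln.
\]
Since $T^0(k)\mapsto Y(k)$ is a linear isomorphism onto $\Lambda\cS$, the corresponding $\xi$ form a null set. Together with Proposition 1(c), this proves (i).

\medskip
For later use, suppose that $Y(k)$ is good and that an equivalent design has $\tL=D_1\Lambda D_2$. As $\Lambda$ is positive and $\tL$ is nonnegative, we may take $D_1$ and $D_2$ positive. We have $D_1^{-1}\tilde Y(k)\in\Lambda\cS$, and the kernel of $F_\Lambda(Y(k))$ is spanned by $\one$. By (\ref{F}), there is $c_k>0$ with
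\begin{equation}
\tilde W(k)=c_kD_1W(k),\qquad\tilde T^a(k)=c_kD_1T^a(k).\label{scale}
\end{equation}

\emph{Proof of (ii)}. For $d=2$, the rational map from $(\Lambda,\xi)$ to the gains goes from a space of dimension $L(L-1)+\tau L(n+1)$ to one of dimension $\tau L(n+1)$. Near almost every point it has constant rank. Its fibre there is a manifold of dimension at least $L(L-1)$.

The transition matrices in one class of $\sim$ form a set of dimension at most $L-1$, because $D_2$ matters only up to a factor and the row sums then fix $D_1$. By (\ref{scale}), the part of the fibre with $\tL\sim\Lambda$ has dimension at most $L-1+\tau$. This is less than $L(L-1)$, since $\tau=N-1<(L-1)^2$. So the fibre contains points with $\tL\not\sim\Lambda$ arbitrarily close to $(\Lambda,\xi)$. By Lemma 2(a), those close enough are realized by positive designs.

\medskip
\emph{Proof of (iii)}. Take $b\in\mathbb{R}^{L-1}$ with positive entries, and put
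\[
\mu=\sqrt{1+b'b},\qquad
O=\begin{bmatrix}\mu&b'\\ b&I+bb'/(1+\mu)\end{bmatrix},\qquad
\Delta=\diag(1,-1,\dots,-1).
\]
Then $O$ has positive entries and $O'\Delta O=\Delta$, so $\Delta O^\sharp\Delta=O$. Let $\Lambda_0$ be $O$ with its rows normalized to sum $1$. For $\Lambda$ near $\Lambda_0$, let $\tL$ be $\Delta\Lambda^\sharp\Delta$ with its rows normalized. This is a transition matrix, and $\tL\to\Lambda_0$ as $\Lambda\to\Lambda_0$.

Let $\ell$ be the first column of $\Lambda_0$, and let $\psi$, $\Gamma$ be as in Appendix C. The matrix $Y=\ell\,[\psi\ \gamma_1]$ lies in $\Lambda_0\cS$, and
\[
F_{\Lambda_0}(Y)=(\gamma_1I-\Gamma)\Lambda_0^{-1}\diag(\ell)
\]
has rank $L-1$. So the rank is $L-1$ almost everywhere on $\Lambda_0\cS$. By Lemma 2 there is a positive design, with parameters $(\Lambda_0,\xi_0)$, for which every $F_{\Lambda_0}(Y(k))$ has this rank.

Now take a positive design near this one. The plant is collinear, so $f_{\tL}$ is a multiple of $f_\Lambda$, and $F_{\tL}(Y(k))$ is singular. It is close to a matrix whose kernel is spanned by $\one$, so it has a null vector $w(k)$ close to $\one$. Put $\tilde\xi(k)=(w(k)W(k),w(k)T^0(k))$. The pair $(\tL,\tilde\xi)$ is close to $(\Lambda_0,\xi_0)$, so it is realized by a positive design. Both $\tilde Y(k)$ and $\diag(w(k))Y(k)$ lie in $\tL\cS$ and have the same first $n$ columns. Hence they are equal, and the two designs are equivalent. Restricting to the open dense set where $\rho_{123}$ is defined and different from $1$ ensures $\Lambda^\sharp\not\sim\Lambda$. $\square$

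\section{Proof of Theorem 4}

\emph{Proof}. Fix $\Lambda$ as in Proposition 1. Let $\Xi$ be the set of $\xi$ with the following properties for $0\le k\le N-d$:
\begin{itemize}
\item the matrices $Y(k)$ and the matrix $Z$ of (\ref{Z}) are good;
\item $T^{d-1}(k)$ has no zero entry, and $K^{d-1}(k)$ is not a multiple of $\one$.
\end{itemize}
The first property holds almost everywhere by Proposition 1(a), since $T^0(k)\mapsto Y(k)$ and $T^0(N-d)\mapsto Z$ are linear isomorphisms onto $\Lambda\cS$. So does the second, since by Lemma 2(b) $T^{d-1}(k)$ is a surjective affine function of $T^0(k)$ and does not depend on $W(k)$. By Theorem 3(i), two cases remain.

\medskip
\emph{Step 1: exclusion of $\tL\sim\Lambda^\sharp$.} Here $L\ge3$ and the plant is collinear. Fix a transition matrix $\tL\sim\Lambda^\sharp$. Let $\Xi(\tL)$ be the set of $\xi\in\Xi$ that admit an equivalent design with transition matrix $\tL$. Since $f_{\tL}$ is a nonzero multiple of $f_\Lambda$, the matrix $F_{\tL}(Y)$ has rank $L-1$ at every good $Y$.

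Order the coordinates of $\xi$ in blocks as
\[
T^0(N-d);\quad (W(k+1),T^0(k))\ \mbox{ for } k=N-d-1,\dots,0;\quad W(0).
\]
We claim that for each middle block, and for any fixed values of the blocks before it, the values that this block takes on $\Xi(\tL)$ form a set with empty interior.

Suppose instead that they contain an open box. The earlier blocks fix $Y(k+1)$ and $T^{d-1}(k+1)$. Let $y$ and $\tilde y$ be left null vectors of $F_\Lambda(Y(k+1))$ and $F_{\tL}(Y(k+1))$. By (\ref{F}) and (\ref{E1}), the ratios $\tilde W_i(k)/W_i(k)$ form a positive null vector of $F_{\tL}(Y(k))$. Normalize it to have sum $1$ and call it $w$. On the box, $w$ is a function of $T^0(k)$ alone.

Multiply equation (\ref{E2}) of the second design by $\tilde y'$. Its last term disappears, because scaling the rows of $Y(k+1)$ only scales the columns of $F_{\tL}$. We obtain
\[
\tilde y'\tL^{-2}\diag(w)T^2(k)=\tilde y'\big(\tilde{\cA}^{-2}[wT^0(k)]B\big).
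\]
Substitute $T^2(k)$ from equation (\ref{E2}) of the first design. It follows that, on the box,
\[
\tilde y'\tL^{-2}\diag(w)\Lambda^2F_\Lambda(Y(k+1))\,K^{d-1}(k+1)
\]
is a function of $T^0(k)$ alone. As $W(k+1)$ varies, $K^{d-1}(k+1)$ ranges over an open set, since $T^{d-1}(k+1)$ has no zero entry. Hence the row vector in front of $K^{d-1}(k+1)$ is zero, and
\[
\tilde y'\tL^{-2}\diag(w)\ \mbox{ is a nonzero multiple of }\ y'\Lambda^{-2}.
\]
The vector $y'\Lambda^{-2}$ has no zero entry, so this relation determines $w$. Thus $w$ is constant on the box.

Consequently $\diag(w)Y\in\tL\cS$ for an open set of $Y\in\Lambda\cS$, and so for all of them. In other words, $\Pi=\tL^{-1}\diag(w)\Lambda$ maps $\cS$ into itself. Apply it to the element of $\cS$ whose only nonzero row is $Y_j=[\psi\ \gamma_j]$. This gives $\Pi_{ij}(\gamma_j-\gamma_i)=0$ for all $i$. So $\Pi$ is diagonal and $\tL\sim\Lambda$, contrary to Proposition 1(c). The claim is proved.

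There are $N-d$ middle blocks, so $\Xi(\tL)$ has codimension at least $N-d\ge(L-1)^2$. The transition matrices $\tL\sim\Lambda^\sharp$ form a set of dimension at most $L-1$, and $L-1<(L-1)^2$. The union of the sets $\Xi(\tL)$ is therefore null.

\medskip
\emph{Step 2: the case $\tL=D_1\Lambda D_2$.} Let $\xi\in\Xi$, and take $D_1,D_2$ positive. By (\ref{scale}), $\tilde Z=c_{N-d}D_2^{-1}Z$. By (\ref{Z}) for the second design, $\tilde Z\in D_1\Lambda\cS$. Hence $(D_1D_2)^{-1}Z\in\Lambda\cS$. Since $Z$ is good, $D_1D_2=\nu I$ for some $\nu>0$, and $\tL=\nu D_2^{-1}\Lambda D_2$.

The equation $\tL\one=\one$ now says that $D_2\one$ is a positive eigenvector of $\Lambda$ with eigenvalue $1/\nu$. By the Perron--Frobenius theorem, $\nu=1$ and $D_2\one$ is a multiple of $\one$. Therefore $\tL=\Lambda$.

\medskip
\emph{Step 3: the cost.} We may now take $D_1=I$ in (\ref{scale}). Comparing (\ref{E2}) for the two designs gives, for $k<N-d$,
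\[
(c_{k+1}-c_k)\,F_\Lambda(Y(k+1))K^{d-1}(k+1)=0.
\]
The kernel of $F_\Lambda(Y(k+1))$ is spanned by $\one$ and does not contain $K^{d-1}(k+1)$. So all the $c_k$ equal one number $c>0$, and (\ref{square}) yields $\tilde J_N-\tilde J_N^*=c(J_N-J_N^*)$.

Equations (\ref{tel1}) and (\ref{tel2}) with $a=d$ give $B'\tilde X(k)=cB'X(k)$ and $\tilde R(k)=cR(k)$ for $d\le k\le N$. If $n=1$, then $\tilde X(k)=cX(k)$ for these $k$. Equation (\ref{X}) and its terminal value then give $\tilde Q(k)=cQ(k)$ for $d<k\le N+1$. $\square$

\begin{thebibliography}{99}
\bibitem{CFM} O. L. V. Costa, M. D. Fragoso and R. P. Marques, \emph{Discrete-Time Markov Jump Linear Systems}, Springer, 2005.
\bibitem{ZLXF} H. Zhang, L. Li, J. Xu and M. Fu, Linear quadratic regulation and stabilization of discrete-time systems with delay and multiplicative noise, \emph{IEEE Trans. Automatic Control} 60 (2015).
\bibitem{HLZ} C. Han, H. Li and H. Zhang, Optimal control for discrete-time Markov jump linear system with control input delay, arXiv:1808.06228, 2018.
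\bibitem{HLZ2} C. Han, H. Li and H. Zhang, Optimal stabilization control for discrete-time Markov jump linear system with control input delay, arXiv:1902.06235, 2019.
\bibitem{Kal} R. E. Kalman, When is a linear control system optimal?, \emph{J. Basic Engineering} 86 (1964).
\bibitem{ZUH} H. Zhang, J. Umenberger and X. Hu, Inverse optimal control for discrete-time finite-horizon linear quadratic regulators, \emph{Automatica} 110 (2019).
\bibitem{DLLX} W. Du, N. Li, X. Li and Z. Q. Xu, Inverse optimal control for linear quadratic problem with Poisson jumps: model-free inverse reinforcement learning approaches, arXiv:2607.03169, 2026.
\bibitem{Ross} S. Ross, The recovery theorem, \emph{J. Finance} 70 (2015).
\bibitem{AHX} Y. An, Y. Hu and R. Xiao, Dynamic decisions under subjective expectations: a structural analysis, \emph{J. Econometrics} 222 (2021).
\bibitem{GCY} M. Golub, S. Chase and B. Yu, Learning an internal dynamics model from control demonstration, \emph{Proc. 30th International Conference on Machine Learning}, 2013.
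\bibitem{HL} D. J. Hartfiel and R. Loewy, On matrices having equal corresponding principal minors, \emph{Linear Algebra Appl.} 58 (1984).
\bibitem{Loe} R. Loewy, Principal minors and diagonal similarity of matrices, \emph{Linear Algebra Appl.} 78 (1986).
\bibitem{HS} R. Hartley and F. Schaffalitzky, Reconstruction from projections using Grassmann tensors, \emph{Int. J. Computer Vision} 83 (2009).
\bibitem{Son} E. D. Sontag, For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification, \emph{J. Nonlinear Science} 12 (2002).
\bibitem{Sin} R. Sinkhorn, Diagonal equivalence to matrices with prescribed row and column sums, \emph{Amer. Math. Monthly} 74 (1967).
\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy, \emph{Real Algebraic Geometry}, Springer, 1998.
\end{thebibliography}

\end{document}
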